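# Dichotomy theorems for equilibria in linear multiplayer multicommodity flow problems

Claude

*Autonomous unpublished manuscript*

**Abstract** In the MULTIPLAYER MULTICOMMODITY FLOW PROBLEM, players route demands in their own networks and pass flow to each other through contracts. Bernáth et al. proved that safe instances have an equilibrium, and that deciding existence is NP-complete in general. For rational data and linear contracts, we determine the complexity of both questions for every contract digraph.

In safe instances, an exact equilibrium can be computed in polynomial time if the cycles of each strong component can be destroyed by deleting at most one arc. The problem is PPAD-complete for every other fixed contract digraph. In general instances, existence can be decided in polynomial time if no player is both a customer and a provider, and it is NP-complete for every other fixed contract digraph. Two players suffice for both hardness results, with four and two contracts respectively; with fewer contracts the problems are polynomial.

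**Keywords** multicommodity flows · equilibria · PPAD · feedback arc sets

## 1 Introduction

The MULTIPLAYER MULTICOMMODITY FLOW PROBLEM (MMFP) was introduced by Bernáth et al. [1] as a model of network operators who carry each other's traffic. Some arcs of a player's network stand for contracts, and flow sent on such an arc becomes a demand of another player. An equilibrium is a solution in which everybody routes her demands at minimum cost.

Two theorems on equilibria are proved in [1]. The first says that an equilibrium exists if the instance is *safe*, meaning that each player can honour all her contracts at full capacity. Its proof uses Kakutani's theorem and gives no algorithm. The second says that, without safety, deciding existence is NP-complete. In that reduction the numbers of players and of contracts both grow with the input.

The safe case was studied further by Király and Pap [5]. They proved PPAD-completeness when the contract digraph is part of the input. They also gave a polynomial algorithm for *approximate* equilibria when every nontrivial strong component of that digraph is a simple cycle. (This summary is from memory; no proof below depends on it.)

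In this paper we find the exact boundary of tractability for both questions, in terms of the contract digraph. We assume throughout that the data are rational and that the demand created by a contract is proportional to the flow on it. The existence theorem of [1] also allows nonlinear contracts, which we do not treat. Call a digraph *thin* if each of its strong components can be made acyclic by deleting at most one arc.

- For safe instances with a thin contract digraph, an *exact* equilibrium can be computed in polynomial time (Theorem 1). For *every fixed* contract digraph that is not thin, finding an equilibrium of a safe instance is PPAD-complete (Theorem 2).
- If no player is both a customer and a provider, existence can be decided in polynomial time (Theorem 3). For *every other fixed* contract digraph, it is NP-complete (Theorem 4).

Both hardness results hold with acyclic networks, small integer data and at most two normal demands per player.

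Several ingredients come from earlier work. We reduce from the two-dimensional fixed point problem of Mehta [6]. That paper also evaluates circuits by parametric linear programs, extracts digits by circuits, and notes that binary search solves the one-dimensional problem. The simulation of linear programs by two-commodity flows goes back to Itai [4]; we give a direct construction of the parametric version that we need. Our labelling of digraphs that are not thin follows the idea of two-source network codes [3], and a related result on index coding for digraphs with feedback vertex number at most two is due to Ong [7].

The remainder of this section fixes the terminology. Section 2 shows that optimal routings can be chosen piecewise affine in the demands, and that a single player can be made to evaluate any linear circuit. Section 3 proves the dichotomy for safe instances, and Section 4 proves the dichotomy for existence.

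### 1.1 Definitions and notation

Let $I$ be the set of players. Player $i$ owns a digraph $D^i=(V,A^i)$ with capacities $u_a\ge0$ and costs $c_a\ge 0$, and has a list of *normal demands*, each given by a source, a sink and a size. The arc sets are disjoint. The arcs in a subset $B^i\subseteq A^i$ are *contractual arcs*, or *contracts*, and the other arcs are *normal*. Put $B=\bigcup_i B^i$ and $m=|B|$.

A contract $a=s_at_a\in B^i$ has *customer* $i$, a *provider* $i_a\ne i$, a price $p_a\ge0$ and a multiplier $d_a\geq 1$. The *load* of an arc is the total flow on it. If $a$ has load $x_a$, then $i_a$ receives a *contractual demand* of size $d_ax_a$ from $s_a$ to $t_a$. We write $K^i$ for the set of contracts whose provider is $i$, and $Q=\prod_{a\in B}[0,u_a]$.

The encoding length of the instance is denoted by $L$. For $t\in\mathbb R$, put $[t]=\min(1,\max(0,t))$. Standard facts on linear programming are taken from [9].

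### 1.2 Equilibrium solutions and the contract digraph

For $x\in Q$, a *routing* of player $i$ is a multicommodity flow in $D^i$ that obeys the capacities and meets her normal demands and the contractual demands determined by $x$. The set of these routings is $P^i(x)$. The player pays $c_a$ per unit on a normal arc and $c_a+p_a$ per unit on a contractual arc.

An *equilibrium* consists of a vector $x\in Q$ and a minimum cost routing in $P^i(x)$ for every $i$, such that each contract $a$ has load $x_a$. Its *social cost* is its total cost with respect to $c$.

An instance is *safe* if every $P^i(x)$ is nonempty for $x=(u_a)_{a\in B}$. Scaling down the contractual commodities shows that $P^i(x)$ is then nonempty for all $x\in Q$.

The *contract digraph* $H$ has node set $I$ and, for each contract, an arc from its customer to its provider. We identify these arcs with the contracts. Thus $H$ has no loops, but it may have parallel arcs. Let $\tau(H)$ be the least number of arcs meeting all directed cycles of $H$. Then $H$ is thin if and only if $\tau\le 1$ for each strong component, which can be tested in polynomial time.

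We call an instance *basic* if it has the following properties:

- every $D^i$ is acyclic and has at most two normal demands;
- all multipliers are 1, all prices are 0, and all costs are 0 or 1;
- all capacities and demands are integers not exceeding the number of arcs.

## 2 LP formulation and simulation of circuits

### 2.1 LP formulation

Using one variable for each arc and commodity, and clearing denominators, we can write
$$P^i(x)=\{z: M^iz\le b^i+E^ix\}.$$
Here the data are integral and of polynomial size, the set is bounded, and only the coordinates of $x$ in $K^i$ occur. Let $w^i$ be the cost vector of player $i$, scaled to be integral.

**Lemma 1** *In a safe instance one can select a minimum cost routing $z^i(x)\in P^i(x)$ for all $i\in I$ and $x\in Q$, depending only on the coordinates in $K^i$, with the following properties.*

1. *For each $i$, the box $Q$ is covered by finitely many closed polyhedra, called cells, on each of which $z^i$ is affine. In particular, $z^i$ is continuous.*
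2. *Each cell and its affine map have encoding length polynomial in $L$.*
3. *Given a rational $x\in Q$, a cell containing $x$ and its affine map can be computed in polynomial time.*

*Proof* We omit the index $i$. Let $n$ be the number of variables, and let $\Delta\ge1$ be an integer of polynomial size bounding the absolute values of the subdeterminants of $M$. By Cramer's rule, every edge of every $P(x)$ has an integral direction vector $r$ with $\|r\|_\infty\le\Delta$. Put
$$\tilde w=(\Delta+1)^n w+\big((\Delta+1)^{n-1},\dots,\Delta+1,1\big).$$
For such a vector $r$, the sign of $\tilde w\cdot r$ is that of the first nonzero entry of $(w\cdot r,r_1,\dots,r_n)$. In particular $\tilde w\cdot r\neq0$, so $\tilde w$ has a unique minimizer $z(x)$ on $P(x)$. No edge leaving $z(x)$ decreases $w$, so $z(x)$ also minimizes $w$.

Consider the sets $S$ of $n$ linearly independent rows of $M$ whose cone contains $-\tilde w$. For each of them define
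$$\psi_S(x)=M_S^{-1}(b+Ex)_S,\qquad C_S=\{x\in Q: M\psi_S(x)\le b+Ex\}.$$
By weak duality, $z=\psi_S$ on $C_S$. By strong duality, each $x\in Q$ lies in some $C_S$, and such an optimal basis $S$ can be found in polynomial time. The size bounds follow from Cramer's rule. □

For $a\in B^i$, let $\Phi_a(x)$ be the load of $a$ in $z^i(x)$. This defines a continuous map $\Phi:Q\to Q$, and every fixed point $x$ of $\Phi$ gives an equilibrium with routings $z^i(x)$. By the proof above, we can compute an integer $N\le 2^{\mathrm{poly}(L)}$ such that on each cell of player $i$,
$$\Phi_a(x)=\frac1\beta\Big(\alpha_0+\sum_{e\in K^i}\alpha_ex_e\Big),\qquad \alpha_0,\alpha_e,\beta\in\mathbb Z,\quad |\alpha_e|\le N,\quad 1\le\beta\le N. \tag{1}$$

### 2.2 Networks that evaluate circuits

A *linear circuit* is a sequence of gates that starts with the input gates. Every later gate is a rational constant, a rational multiple of an earlier gate, or the sum or maximum of two earlier gates. Some gates are marked as outputs. Differences, minima and the function $[\,\cdot\,]$ can be expressed in this way.

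In all our reductions the digraph $H$ is given first. Each contract $a$ gets two new nodes $s_a,t_a$ and the values $u_a=d_a=1$, $c_a=p_a=0$. Thus $Q=[0,1]^B$.

**Definition 1** Player $i$ *computes* a map $F:[0,1]^{K^i}\to[0,1]^{B^i}$ if, for every $x\in Q$, the set $P^i(x)$ is nonempty and every minimum cost routing in it has load $F_a(x|_{K^i})$ on each $a\in B^i$.

**Proposition 1** *Given a linear circuit for a map $F:[0,1]^{K^i}\to[0,1]^{B^i}$, one can construct in polynomial time a network and normal demands with which player $i$ computes $F$. They satisfy the requirements for a basic instance.*

The proposition follows by combining the next two lemmas. The first is a variant of a construction in [6].

**Lemma 2** *One can construct in polynomial time a rational linear system describing a polytope $Y$ in a unit cube, with distinct coordinates $y_e$ $(e\in K^i)$, $y_a$ $(a\in B^i)$ and $y_*$ among its variables, such that the following holds. For each $x\in Q$, the program*
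$$\min\{y_*: y\in Y,\ y_e\ge x_e\ \ \forall e\in K^i\} \tag{2}$$
*is feasible, and each optimal solution has $y_a=F_a(x|_{K^i})$ for all $a\in B^i$.*

*Proof* Let the circuit have $n$ gates, and let $\Lambda\ge2$ be an integer bounding the absolute values of its constants. Gate $j$ evaluates a function $\gamma_j(v_1,\dots,v_{j-1})$; for the input gate of $e$, we regard $\gamma_j$ as the constant $x_e$. Each $\gamma_j$ is the maximum of at most two affine functions and is $\Lambda$-Lipschitz in the maximum norm. The true gate values $v_j^*$ satisfy $|v^*_j|\le\Lambda^j$.

Consider the linear program that minimizes $\omega(v)=\sum_j(2\Lambda)^{-j}v_j$ subject to
$$v_j\ge\gamma_j(v),\qquad |v_j|\le\Lambda^n\qquad (1\le j\le n),$$
and to $0\le v_j\le1$ for the input and output gates. The vector $v^*$ is feasible. We show that it is the only optimum.

Let $v$ be feasible. Put $\delta_j=v_j-\gamma_j(v)\ge0$ and $T_j=\sum_{k\le j}\Lambda^{j-k}\delta_k$. Then $T_0=0$ and $T_j=\delta_j+\Lambda T_{j-1}\ge T_{j-1}$. By induction and the Lipschitz property,
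$$|v_j-v_j^*|\le T_j\qquad\text{and}\qquad v_j-v_j^*\ge\delta_j-\Lambda T_{j-1}.$$
Consequently
$$\omega(v)-\omega(v^*)\ge\sum_k(2\Lambda)^{-k}\delta_k\Big(1-\sum_{j=k+1}^n2^{k-j}\Big)=\sum_k(2\Lambda)^{-k}2^{k-n}\delta_k .$$
This is positive unless all $\delta_k$ vanish, in which case $v=v^*$.

To obtain the form (2), keep the input gates as the variables $y_e$, and rescale the other variables from $[-\Lambda^n,\Lambda^n]$ to $[0,1]$. Add a variable $y_a$ equal to the output belonging to $a$, and a variable $y_*=(1+\Lambda^{-n}\omega(v))/2\in[0,1]$. The polytope $Y$ is defined by all constraints except $y_e\ge x_e$. □

**Lemma 3** *Given $Y$, one can construct in polynomial time a network for player $i$, satisfying the requirements for a basic instance, with the following property. For every $x\in Q$ there is a map from $P^i(x)$ onto the feasible set of (2), and a routing mapped to $y$ has cost $y_*$ and load $y_a$ on each $a\in B^i$.*

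*Proof* We first simplify the linear system. All variables will range over $[0,1]$, and a *literal* is an expression $y$ or $1-y$ for a variable $y$.

Add a variable $y_0$ with the constraint $1-y_0\le0$. The inequalities of $Y$ can then be written as $\sum_j\alpha_jy_j\le0$ with integers $\alpha_j$. Choose $k\geq1$ such that $|\alpha_j|<2^k$ for all coefficients. Write $y_{j,0}=y_j$, and add variables $y_{j,l}$ and equations
$$y_{j,l-1}=y_{j,l}+y_{j,l}\qquad(1\le l\le k).$$
Thus $y_{j,l}=2^{-l}y_j$. Divide each original inequality by $2^k$ and expand its coefficients in binary. Split each equation into two inequalities.

Apart from $1-y_0\le 0$, every constraint now says that one sum of variables is at most another, with repetitions allowed. If the second sum has $\kappa$ terms, the constraint is equivalent to one of the form
$$\text{sum of literals}\ \le\ \kappa .$$
We call such inequalities, including $1-y_0\le0$, *rows*. The new variables are determined by the old ones, so the rows describe $Y$. Add the following redundant rows:

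- an *input row* $1-y_e\le1$ for each $e\in K^i$;
- an *output row* $y_a\le1$ for each $a\in B^i$;
- the *cost row* $y_*\le1$.

Let $\mu$ be the number of occurrences of literals in the rows. Arrange the occurrences of each variable in a cyclic order, and let $o'$ denote the successor of the occurrence $o$.

The network has two normal demands of size $\mu$, from $\sigma_1$ to $\omega_1$ and from $\sigma_2$ to $\omega_2$. For each occurrence $o$ it has two nodes $q_o,r_o$ and two arcs $h_o^+,h_o^-$. For each row $R$ it has an arc $g_R$, whose capacity is the right-hand side of $R$. These arcs are pairwise node-disjoint. The arc of the output row of $a$ is the contractual arc $a$ itself.

Below, *joining* $X$ to $X'$ means adding an arc from $X$ (from its head, if $X$ is an arc) to $X'$ (to its tail, if $X'$ is an arc).

1. Join $\sigma_1$ to $q_o$, and join $q_o$ to $h_o^+$ and to $h_o^-$.
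2. Join $\sigma_2$ to $r_o$, and join $r_o$ to $h_o^-$ and to $h_{o'}^+$.
3. Join $h_o^+$ and $h_o^-$ to $\omega_2$.
4. If $o$ is a literal $y$ in row $R$, join $h_o^+$ to $g_R$ and $h_o^-$ to $\omega_1$. If $o$ is a literal $1-y$ in row $R$, join $h_o^-$ to $g_R$ and $h_o^+$ to $\omega_1$.
5. Join each $g_R$ to $\omega_1$ by an arc of capacity $\mu$.
6. If $R$ is the input row of $e$, join $s_e$ to $g_R$ and $g_R$ to $t_e$.

All unspecified capacities are 1. The arc of the cost row has cost 1, and all other costs are 0. The network is acyclic and meets the requirements for a basic instance.

Take a routing. The arcs leaving $\sigma_1$ and $\sigma_2$ are saturated. So the first commodity sends some amount $\eta_o$ through $h_o^+$ and $1-\eta_o$ through $h_o^-$. The second sends some amount $\zeta_o$ through $h_o^-$ and $1-\zeta_o$ through $h_{o'}^+$. The capacities of $h_o^-$ and $h_{o'}^+$ give
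$$\eta_{o'}\le\zeta_o\le\eta_o .$$
Going around the cyclic order, we see that these numbers are equal for all occurrences of one variable. Assign their common value to that variable.

The second commodity uses no arc $g_R$, because $\omega_2$ cannot be reached from there. After an arc $h_o^\pm$, the first commodity must take the arc added in step 4. The contractual demand of $e$ has only one path, the one in step 6. Hence the load of $g_R$ equals the left-hand side of $R$, increased by $x_e$ if $R$ is the input row of $e$. The capacities of the arcs $g_R$ therefore say exactly that the rows hold and that $y_e\ge x_e$ for all $e\in K^i$. The cost and the contractual loads are as stated.

Conversely, take a feasible solution of (2) and extend it to the added variables. Set $\eta_o$ and $\zeta_o$ equal to the value of the variable of $o$, and send the flows along the paths just described. This is a routing that is mapped to the given solution. □

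## 3 Calculating an equilibrium in safe instances

### 3.1 Thin contract digraphs

The algorithm solves a one-dimensional fixed point problem in each strong component. The solution for one component is an input of the later ones, so we have to make sure that encoding lengths grow only additively.

**Theorem 1** *Given a safe instance whose contract digraph is thin, an exact equilibrium can be computed in polynomial time.*

*Proof* We compute a fixed point of $\Phi$. Process the strong components of $H$ in topological order. When a component $W$ is reached, we have fixed values $x_e\in[0,u_e]$ with $x_e=\Phi_e(x)$ for all contracts $e$ whose customer lies in an earlier component. These equations involve only coordinates that are already fixed. Let $D$ be the least common denominator of the fixed values.

If $W$ is a single player, evaluate $\Phi_e$ for each contract of which she is the customer. By (1), this multiplies $D$ by at most $N^m$.

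Otherwise, let $a$ be an arc such that $W-a$ is acyclic. For $t\in[0,u_a]$, set $x_a=t$. Go through the players of $W$ in a topological order of $W-a$, and set $x_e=\Phi_e(x)$ for each contract $e\ne a$ of which the current player is the customer. The arguments needed in each evaluation are already available. Finally put $g(t)=\Phi_a(x)$. Then $g:[0,u_a]\to[0,u_a]$ is continuous, and a fixed point of $g$ extends our partial solution to $W$.

Computing $g(t)$ takes at most $m$ substitutions of the form (1). By induction, after $j$ substitutions all the values can be written as $(\pi t+\rho/D)/\beta$. Here $\pi,\rho$ are integers with $|\pi|\le(mN)^j$, and $\beta\le N^j$ is a positive integer common to all values. These integers depend only on the cells that were used. Put $N_1=(mN)^m$. It follows that $g$ can be evaluated in time polynomial in $L$, $\log D$ and the size of $t$, and that at every point it agrees with one of finitely many functions
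$$t\mapsto\frac{\pi t+\rho/D}{\beta},\qquad \pi,\rho,\beta\in\mathbb Z,\quad|\pi|\le N_1,\quad1\le\beta\le N_1. \tag{3}$$

If $g(0)=0$, take $t^*=0$. Otherwise start from $[\ell,h]=[0,u_a]$ and bisect, maintaining $g(\ell)>\ell$ and $g(h)\le h$, until
$$h-\ell<\frac1{4DN_1^2}.$$
Let $t^*$ be the smallest fixed point of $g$ in $[\ell,h]$. Then $t^*>\ell$, and $g(t)>t$ on $[\ell,t^*)$.

One of the functions (3) agrees with $g$ along a sequence increasing to $t^*$. By continuity it also agrees with $g$ at $t^*$. Its slope is not 1, since otherwise it would be the identity, contradicting $g(t)>t$. Therefore
$$Dt^*=\frac{\rho}{\beta-\pi},\qquad 1\le|\beta-\pi|\le2N_1.$$
Distinct fractions with denominators at most $2N_1$ differ by at least $1/(4N_1^2)$. So $Dt^*$ is the only such fraction in $[D\ell,Dh]$, and the continued fraction method [9, Chapter 6] finds it in polynomial time.

Fix $x_a=t^*$ and the other values computed from it. The new least common denominator is at most $2N_1N^mD$. The factor $2N_1N^m$ does not depend on $D$, so throughout the algorithm
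$$\log D\le|I|\log(2N_1N^m).$$
This is polynomial in $L$. Since all values lie in $[0,u_e]$, their numerators have polynomial size too. At the end we have a fixed point $x$ of $\Phi$, and we output the routings $z^i(x)$. □

### 3.2 PPAD-completeness

We use two known results.

- **(F1)** [6, Theorem 14 of the arXiv version] Given a linear circuit for a map $F:[0,1]^2\to[0,1]^2$, it is PPAD-hard to find a fixed point of $F$.
- **(F2)** [2, Section 2], building on [8]. Consider a class of maps $\Phi$ from rational boxes to themselves that can be evaluated in polynomial time and have Lipschitz constant at most $2^{\mathrm{poly}(L)}$. Given such a map and $\epsilon>0$ in binary, finding a rational $x$ with $\|\Phi(x)-x\|_\infty\le\epsilon$ is in PPAD.

**Theorem 2** *Let $H$ be a fixed loopless digraph that is not thin. Finding an equilibrium in a safe instance with contract digraph $H$ is PPAD-complete. It is PPAD-hard even for basic instances.*

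For hardness we have to circulate two independent numbers in $H$. Since $H$ need not contain two arc-disjoint cycles, a contract may have to carry a mixture of the two numbers. The next lemma provides mixtures that can be decoded where they are needed.

Given a set $B_0$ of arcs of $H$ and $e,f\in B_0$, call $e$ a *predecessor* of $f$ if the provider of $e$ is the customer of $f$.

**Lemma 4** *If $H$ is not thin, then there are a set $B_0$ of arcs, two arcs $a_0,a_1\in B_0$, and rational labels $\lambda:B_0\to[0,1]$ with $\lambda(a_0)=0$ and $\lambda(a_1)=1$, such that the following hold.*

1. *The set $B_0\setminus\{a_0,a_1\}$ can be ordered so that each predecessor of one of its arcs is $a_0$, $a_1$ or an earlier arc.*
2. *The label of each arc in $B_0\setminus\{a_0,a_1\}$ is a convex combination of the labels of its predecessors.*
3. *Each of $a_0$ and $a_1$ has two predecessors with different labels.*

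*Proof* Take a strong component with $\tau\ge2$, and build it from a cycle by adding directed ears. Every cycle created by an ear contains the whole ear, so $\tau$ increases by at most one in each step. Hence we pass through a strongly connected digraph $H_0$ with $\tau(H_0)=2$. Let $B_0$ be its arc set. Every arc of $B_0$ has a predecessor.

A *backward walk from $f$* is an infinite sequence $f_1,f_2,\dots$ in which $f_1$ is a predecessor of $f$ and each $f_{k+1}$ is a predecessor of $f_k$. Write $e\prec f$ if every backward walk from $f$ contains $e$. This relation is transitive.

It is also irreflexive. Indeed, $H_0-f$ contains a cycle $Z$, and there is a simple path, possibly empty, from $Z$ to the customer of $f$. This path does not use $f$. Traversing it backwards and then going around $Z$ forever gives a backward walk from $f$ that avoids $f$. Thus $\prec$ is a strict partial order.

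If $e\prec f$, then every cycle through $f$ contains $e$, as we see by walking backwards around that cycle. Take two arcs that meet all cycles of $H_0$, and replace each by a $\prec$-minimal arc below or equal to it. The resulting arcs $a_0,a_1$ still meet all cycles, and they are distinct because $\tau(H_0)=2$. A topological order of $H_0-\{a_0,a_1\}$ gives the first property.

Put $\lambda(a_0)=0$ and $\lambda(a_1)=1$, and label the other arcs in the order just obtained. If all predecessors of $f$ have the same label, then $f$ *inherits* that label. Otherwise $f$ gets a rational label that has not been used before and lies strictly between the smallest and largest labels of its predecessors. This gives the second property. Each label has a unique *origin*, the first arc to receive it, and all other arcs with that label have inherited it.

Suppose that all predecessors of $a_j$ have the same label, with origin $e$. Consider a backward walk from $a_j$. Until it meets $e$, it consists of arcs that inherited this label. These arcs lie in $B_0\setminus\{a_0,a_1\}$ and occur earlier and earlier in the order, so the walk must meet $e$. Thus $e\prec a_j$, contradicting minimality. This proves the third property. □

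*Proof of Theorem 2* We first show membership in PPAD, by rounding an approximate fixed point in the manner of [2]. This part works for all safe instances. By Lemma 1 and (1), the map $\Phi$ can be evaluated in polynomial time and is $mN$-Lipschitz in the maximum norm. By (F2), finding $\tilde x\in Q$ with $\|\Phi(\tilde x)-\tilde x\|_\infty\le\epsilon$ is in PPAD.

For each player compute a cell containing $\tilde x$. Let $C$ be the intersection of these cells, and let $\Psi$ be the resulting affine map that agrees with $\Phi$ on $C$. The linear program
$$\min\{\delta: x\in C,\ \|\Psi(x)-x\|_\infty\le\delta\}$$
has optimum at most $\epsilon$. Its size is polynomial in $L$, independently of $\tilde x$ and $\epsilon$. So its optimum is either 0 or at least $2^{-q(L)}$, for a fixed polynomial $q$. If we choose $\epsilon<2^{-q(L)}$, then solving this program gives an exact fixed point, and hence an equilibrium.

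For hardness, let $F=(F_0,F_1):[0,1]^2\to[0,1]^2$ be given by a linear circuit. Apply Lemma 4 to $H$. For each contract $f$ define a function $G_f$ of the loads of the contracts provided by the customer of $f$.

- If $f\notin B_0$, let $G_f=0$.
- If $f\in B_0\setminus\{a_0,a_1\}$, write $\lambda(f)=\sum_e\theta_e\lambda(e)$ as a rational convex combination over the predecessors of $f$. Let $G_f(x)=\sum_e\theta_ex_e$.
- If $f=a_j$, choose predecessors $e,e'$ with different labels. The system
$$(1-\lambda(e))\xi_0+\lambda(e)\xi_1=x_e,\qquad(1-\lambda(e'))\xi_0+\lambda(e')\xi_1=x_{e'} \tag{4}$$
has determinant $\lambda(e')-\lambda(e)\neq0$. Its solution $(\xi_0,\xi_1)$ is therefore a linear function of $(x_e,x_{e'})$. Let $G_f(x)=F_j([\xi_0],[\xi_1])$.

These functions take values in $[0,1]$ and have linear circuits of polynomial size. By Proposition 1, we can construct a basic instance in which each player $i$ computes $(G_f)_{f\in B^i}$. Its contract digraph is $H$, and it is safe by Definition 1.

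In any equilibrium we have $x_f=G_f(x)$ for all $f$. Induction along the order in Lemma 4 gives
$$x_f=(1-\lambda(f))\,x_{a_0}+\lambda(f)\,x_{a_1}\qquad\text{for all } f\in B_0.$$
So for both $j=0$ and $j=1$, the solution of (4) is $(x_{a_0},x_{a_1})\in[0,1]^2$. Hence $x_{a_j}=F_j(x_{a_0},x_{a_1})$ for $j=0,1$, and $(x_{a_0},x_{a_1})$ is a fixed point of $F$. Hardness follows from (F1). □

*Remark.* Suppose there are two players, with $k$ contracts in one direction and $l$ in the other. The safe problem is polynomial if $\min(k,l)\le1$, and PPAD-complete otherwise. In particular, four contracts suffice for hardness. Every loopless digraph with at most three arcs is thin, because a nontrivial strong component is then a 2-cycle, a 3-cycle, or a 2-cycle with one arc doubled.

## 4 Results on the existence of equilibria

We now drop the assumption of safety. The complexity is determined by whether some player is both a customer and a provider.

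### 4.1 A polynomial case

**Theorem 3** *If no player is both a customer and a provider, then one can decide in polynomial time whether an equilibrium exists. If it does, one of minimum social cost can be found in polynomial time.*

*Proof* For a customer $i$, the set $P^i(x)$ does not depend on $x$. If it is empty, there is no equilibrium. Otherwise compute the minimum cost $\mathrm{opt}_i$ of a routing in it.

Consider the linear program in the variables $x$ and $z^i$ that minimizes the social cost subject to three conditions:

- $z^i\in P^i(x)$ for every player $i$;
- each contract $a$ has load $x_a$;
- the routing of each customer $i$ costs her at most $\mathrm{opt}_i$.

Every equilibrium is a feasible solution. Conversely, take an optimal solution. The customers route optimally by the third condition. Any other player has no contractual arcs, so her routing affects no other player, and her cost equals her contribution to the social cost. Hence she routes optimally too, and the solution is an equilibrium. □

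### 4.2 NP-completeness

**Theorem 4** *Let $H$ be a fixed loopless digraph in which some node has both an entering and a leaving arc. Deciding whether an instance with contract digraph $H$ has an equilibrium is NP-complete. This holds even for basic instances that become safe when a single contractual demand is ignored.*

*Proof* For membership in NP, guess a set $S_i$ of rows of $M^i$ for every player. Check that $-w^i$ lies in the cone of these rows. Then check whether there are $x\in Q$ and routings $z^i\in P^i(x)$ with contractual loads $x$ for which the rows in $S_i$ are tight. Both tests are linear feasibility problems. By complementary slackness, some guess succeeds if and only if an equilibrium exists.

For hardness we reduce from SAT. Choose contracts $a$ from $i$ to $j$ and $b$ from $j$ to $k$, where possibly $k=i$. Given a formula in $n$ variables, define a linear circuit with input $x_a\in[0,1]$ by
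$$\xi_1=x_a,\qquad \eta_r=[3\xi_r-1],\qquad \xi_{r+1}=3\xi_r-2\eta_r\qquad(1\le r\le n).$$
Give the $r$-th variable the value $\eta_r$ and its negation the value $1-\eta_r$. Let $\theta(x_a)$ be the minimum, over all clauses, of the largest value of a literal in the clause. The output of the circuit is
$$\varphi(x_a)=[2-2\theta(x_a)].$$

Suppose that $\alpha\in\{0,1\}^n$ satisfies the formula, and put $x_a=\sum_r2\alpha_r3^{-r}$. By induction, $\xi_r=\sum_{l\ge r}2\alpha_l3^{r-1-l}$ and $\eta_r=\alpha_r$, because this sum lies in $[0,1/3]$ if $\alpha_r=0$ and in $[2/3,1]$ if $\alpha_r=1$. Thus $\theta(x_a)=1$ and $\varphi(x_a)=0$.

On the other hand, if $\theta(x_a)>1/2$ for some $x_a$, then we satisfy the formula by making the $r$-th variable true exactly when $\eta_r>1/2$. We have shown that
$$\varphi\text{ has a zero if the formula is satisfiable, and }\varphi\equiv1\text{ otherwise.} \tag{5}$$

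By Proposition 1, we can let player $j$ compute $\varphi(x_a)$ on $b$ and 0 on her other contractual arcs. The network of every other player consists of her contractual arcs and of a normal arc $s_et_e$ for each contract $e\ne b$ that she provides. In addition, player $i$ has a normal demand of size 1 from $s_a$ to $t_a$, and a normal arc parallel to $a$. All these normal arcs have capacity 1 and cost 0.

The instance is basic. Player $k$ has no path from $s_b$ to $t_b$, and the instance is safe if the demand of $b$ is ignored.

Every routing of a player other than $j$ has cost 0 and is therefore optimal. Player $i$ can put any load $x_a\in[0,1]$ on $a$. Player $j$ responds with $x_b=\varphi(x_a)$, and all other contracts have load 0. Player $k$ has a routing if and only if $x_b=0$. So an equilibrium exists if and only if $\varphi$ has a zero. By (5), this happens exactly when the formula is satisfiable. □

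*Remark.* Theorem 4 applies to two players with one contract in each direction. It also applies to three players with two contracts forming a path, in which case $H$ is acyclic. By Theorem 3, one contract is not enough for hardness, and neither are two players with an acyclic contract digraph, unless P = NP.

It is observed in [1] that finding the best equilibrium of a safe instance is NP-hard. The construction above shows that this optimum cannot even be approximated, for any fixed $H$ not covered by Theorem 3.

**Corollary 1** *Let $H$ be as in Theorem 4. Given a safe instance with contract digraph $H$ and an integer $U\ge2$ in binary, it is NP-hard to distinguish between the case that some equilibrium has social cost at most 1 and the case that every equilibrium has social cost at least $U$.*

*Proof* In the construction above, give player $k$ a normal arc $s_bt_b$ of capacity 1 and cost $U$. The instance becomes safe, and every $x_a\in[0,1]$ occurs in an equilibrium. The social cost of such an equilibrium is $y_*+U\varphi(x_a)$, where $y_*\in[0,1]$ is the cost of player $j$. The claim follows from (5). □
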